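# Pretraining Restless Bandits with Masked Features: Optimal Multi-arm Generalization via a Randomized Guard

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained model for restless multi-arm bandits (RMABs) must act on unseen arms whose features seldom determine their dynamics. We determine how well such a model can generalize. Our arms have finitely many states and bounded diameter, stay for $H$ rounds, and can be simulated during pretraining. Our tool is a *guard* that abandons a pretrained policy at a random level of regret. We prove three rates for the per-round Lagrangian value, up to logarithms and constants that depend on the arm family.

(i) With $H$ samples per state-action pair from each of $n$ arms, a guarded policy comes within $\sqrt{d/(nH)}$ of the best policy in any class of size $e^d$. Learners confined to the class cannot guarantee better than $\sqrt{d/n}$.

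(ii) Shifting the hidden dynamics by at most a known amount $\delta$ costs $\delta$ in the 2-Wasserstein distance and $\delta^{2/3}$ in the 1-Wasserstein distance, uniformly in $H$.

(iii) Suppose $k$ features, all masked, determine the dynamics through an unknown Lipschitz map. Then $n$ arms with $t$ samples per pair bring us within $n^{-1/\max(2,k)}+t^{-1/2}$ of Bayes-optimal, for any $H$ and any network size.

All three rates have matching lower bounds, the last two at the worst-case $H$. The upper bounds extend to stationary streaming RMABs with $N$ arms and a hard budget proportional to $N$, at an extra cost of $N^{-1/2}$.

## 1 Introduction

RMABs model a planner who shares a limited budget among many evolving arms, such as patients in a health program [Whittle, 1988]. Since the arms of a real program keep changing, Zhao et al. [2024] proposed to train one policy on many arms and deploy it on new ones. Their model, PreFeRMAB, reads the state and features of an arm together with an action charge $\lambda$.

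For $n$ training arms, they prove a generalization error of $\tilde O(n^{-1/2})$ in the discounted Lagrangian value, assuming that some network is optimal for every arm. Their experiments go further. The model tolerates masked features and Wasserstein shifts, and it improves when a fixed amount of data is spread over more unique arms.

We study the limits of these three abilities. When features are masked, the history of an arm carries information about its dynamics. The appropriate benchmark is then the *Bayes-optimal* policy, which knows the population and learns about each arm while serving it. Existing theory has three limitations here.

The first concerns the lifetime $H$ of an arm. Learning each arm from scratch already has per-round error $\tilde O(H^{-1/2})$. For a class of $e^d$ policies, the standard bound $\sqrt{d/n}$ therefore certifies no benefit from pretraining until $n$ is of order $dH$.

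The second concerns shift. A policy with memory can detect a change of size $H^{-1/2}$ in the dynamics and react to it arbitrarily. Sensitivity bounds for such policies either grow with $H$ or use total variation between populations, which can be maximal after an arbitrarily small translation.

The third concerns data collection. More arms describe the population better, while more samples per arm describe each member better. Bounds that treat every training arm as exactly known cannot weigh one against the other.

We address all three with one wrapper, which can be placed around any pretrained policy. Throughout, arms have finitely many states and a known bound on their diameter.

**Our main contributions are:**

- We prove a generalization error of $\tilde O(\sqrt{d/(nH)})$ for any finite policy class and any joint distribution of features and dynamics, using $H$ simulated transitions per state-action pair and training arm. This is the *product* of the usual generalization error and the error of learning from scratch.
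- We show that a shift of the dynamics of known size $\delta$ costs $\tilde O(\delta)$ in $W_2$ and $\tilde O(\delta^{2/3})$ in $W_1$, for every lifetime.
- For $k$ fully masked features with an unknown Lipschitz effect, we determine the trade-off between unique arms and samples per arm, in the worst case over lifetimes.
- We prove lower bounds that match these rates up to logarithms, and we transfer the upper bounds to stationary streaming RMABs with a hard budget.

## 2 Related Work

**Planning and learning in RMABs.** With known dynamics and a mixing condition, Zhang et al. [2025] obtain an $O(N^{-1/2})$ gap for fully heterogeneous arms. Wu et al. [2026] study the sample complexity of learning such systems. These works concern a given set of arms. Following Zhao et al. [2024], we evaluate on arms from which no training data were collected. We use finite lifetimes in place of their discounting, and we do not assume that the class contains an optimal policy.

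**Generalization in meta-RL.** Tamar et al. [2022] bound the number of tasks needed to approach Bayes-optimality, with exponential dependence on the horizon in general. Rimon et al. [2022] obtain a per-round error of $\tilde O(n^{-s/(2s+k)})$ for an $s$-Hölder prior density, $s\le1$, on $k$ exactly observed parameters. Our rate $n^{-1/\max(2,k)}$ is faster and needs no density, although they do not need bounded diameter or finite states. Ye et al. [2023] prove the rate $\sqrt{d/n}$ for empirical risk minimization over tasks. They also give a fine-tuning method that discards a policy when its rewards disagree with a predicted value. Its guarantee bounds the total regret, whereas we bound the excess over the best policy.

**Misspecified priors.** Simchowitz et al. [2021] show that a wrong prior changes the total reward of Thompson sampling by $O(H^2\,\mathrm{TV})$. For Bayes-optimal planning the loss is $O(H\,\mathrm{TV})$ [Rimon et al., 2022]. Guha [2026] studies prior uncertainty in budgeted meta-bandits. Our bound on the total loss is $\tilde O(\sqrt H)$ times a Hellinger distance between *observations*. This is what yields Wasserstein bounds free of $H$.

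**Tools.** The guard uses UCRL2 [Jaksch et al., 2010]. Paying $H/x$ to cap regret at $x$ parallels the Pareto frontier of Lattimore [2015]. Our logarithmic training loss is a soft truncation in the style of Catoni [2012] and Sakhi et al. [2024]. We also use the sum of Shtarkov [1987], Assouad's method [Tsybakov, 2009], and moment matching as in Vinayak et al. [2019]. The main new step is that a uniformly random cap applies a soft truncation to the regret that the deployed policy actually incurs.

## 3 Problem Statement

Arms share $S\ge2$ states, $A\ge2$ actions, known rewards $R(s)\in[0,1]$, and known costs $c(a)\in[0,1]$. The passive action has $c(0)=0$. Every arm starts in a state $s_{\rm in}$ and stays for $H\ge2$ rounds.

An arm is a pair $(z,P)$ of visible features $z$ and a hidden transition kernel $P$. A *population* $\mu$ is any distribution of such pairs. The features may reveal everything about $P$, or nothing.

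**Assumption 1.** Every kernel lies in the set $\mathcal P_D$ of kernels with diameter at most a known $D\ge1$. That is, any state can be reached from any other in expected time at most $D$ under some policy.

A policy chooses actions using $z$, the arm's own history, and private randomness. For a charge $\lambda\ge0$, we rescale the Lagrangian reward to
$$r(s,a)=\frac{R(s)+\lambda(1-c(a))}{1+\lambda}\in[0,1].$$
**Our goal is to learn a policy with a small gap on unseen arms**, where
$$V_\mu(\pi)=\frac1H\,\mathbb E\sum_{j=1}^H r(s_j,a_j),\qquad \mathrm{Gap}_\mu(\pi)=\sup_{\pi'}V_\mu(\pi')-V_\mu(\pi).$$
We fix $\lambda$ until Section 4.6, where we impose the hard budget.

A *table* $\omega$ for an arm lists $H$ independent draws from $P(\cdot\mid s,a)$ for each pair $(s,a)$. Any policy can be simulated on it by letting the $i$-th use of $(s,a)$ read the $i$-th entry. Let $Y(\omega)$ be the largest total reward of any action sequence on the table. The *hindsight regret* of $\pi$ is
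$$Z^\pi(z,\omega)=Y(\omega)-\mathbb E[\text{total reward of }\pi\mid z,\omega]\ \ge0 .$$
Let $Q_\mu$ be the law of $(z,\omega)$. Then $\mathbb E_\mu Z^\pi=\mathbb E_\mu Y-HV_\mu(\pi)$.

We write $\ell=\log(2H)$ and $\mathsf h^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. The letter $C$ denotes constants that are polynomial in $S,A,D$ and depend on nothing else unless stated.

## 4 A Guarded Model for RMABs

We outline the ideas, then state the guarantees. Proofs are in the appendices.

### 4.1 Key Algorithmic Ideas

**Capping the regret of an arm:** A short initial period of learning estimates the best achievable reward rate. We can then stop a pretrained policy once it falls about $x$ behind that rate. The initial period costs only $\tilde O(H/x)$.

**Randomizing the cap:** A cap drawn uniformly at scale $L$ costs $\tilde O(H/L)$ on average. On an arm with regret $Z\le L$, it saves an amount of order $Z^2/L$.

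**Paying for variance with the savings:** Sampling error and sensitivity to shift are both governed by the second moment of $Z$. The savings cancel this term.

### 4.2 The Randomized Guard

Let $\kappa=2500D^2S^2A\ell$. Each call to UCRL2 below starts afresh, with confidence parameter $1/H$. Execution ends when the arm's $H$ rounds are over.

**Algorithm 1: The guarded policy $G_L\pi$**

1. Draw $x$ uniformly from $[0,L/8]$.
2. If $x\ge2DH$, run $\pi$ throughout.
3. Otherwise, if $x\le32\sqrt{\kappa H}$, run UCRL2 throughout.
4. Otherwise, run four phases.
   - *Estimate.* Run UCRL2 for $h=\lceil256\kappa H^2/x^2\rceil$ rounds. Let $\hat g$ be its average reward.
   - *Return.* Run UCRL2 with reward $\mathbf 1\{s=s_{\rm in}\}$ until the state is $s_{\rm in}$.
   - *Trust.* Run $\pi$ from an empty history until the sum of $\hat g-r(s,a)$ over this phase exceeds $x/2$.
   - *Fall back.* Run UCRL2.

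Thus $G_0\pi$ is UCRL2, and we set $G_\infty\pi=\pi$.

**Proposition 1 (Guard inequality).** *For every arm satisfying Assumption 1, every policy $\pi$ and every $0<L<\infty$,*
$$\mathbb E\,Z^{G_L\pi}\le\mathbb E\,\psi_L(Z^\pi)+\frac{CH\ell^2}{L},\qquad\text{where }\ \psi_L(u)=\frac{u}{1+u/L}.$$

The inequality holds arm by arm and assumes nothing about $\pi$.

### 4.3 Multi-arm Generalization with Masked Features

Given $n$ independent samples $(z_i,\omega_i)\sim Q_\mu$, define the training loss
$$F(\pi)=\frac Ln\sum_{i=1}^n\log\Big(1+\frac{Z^\pi(z_i,\omega_i)}L\Big).$$

**Proposition 2 (Generalization).** *Let $\mu$ satisfy Assumption 1, let $\Pi$ be a finite policy class, and let $0<\rho<1$. Put $d=\log((|\Pi|+1)/\rho)$ and $L=\ell\sqrt{nH/d}$. If $\hat\pi$ minimizes $F$ over $\Pi$, then with probability at least $1-\rho$,*
$$V_\mu(G_L\hat\pi)\ \ge\ \max_{\pi\in\Pi}V_\mu(\pi)-C\ell\sqrt{\frac d{nH}}.$$
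*If $\hat\pi$ instead maximizes the average training reward, the same bound holds in expectation.*

For a network stored in finite precision, $\log|\Pi|$ is at most its number of bits.

The data contain only $n$ independent draws of the hidden dynamics, *yet the error scales as if there were $nH$ independent examples*. It falls below the order $H^{-1/2}$ of learning from scratch once $n\gg d\ell^2$. Proposition 6 shows that no rule for selecting a member of $\Pi$ achieves this without a wrapper.

### 4.4 Handling Distributional Shift

We compare kernels by $\mathrm{dist}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, with square roots taken entrywise. This is equivalent to Euclidean distance when the entries are bounded away from zero. Let $W_p(\mu,\nu)^p$ be the infimum of $\mathbb E\,\mathrm{dist}(P,P')^p$ over couplings that keep the visible features fixed.

**Proposition 3 (Zero-shot transfer).** *Let $\mu,\nu$ satisfy Assumption 1, and let $\pi$ be any policy.*

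*(a) For every $0<L<\infty$,*
$$\mathrm{Gap}_\nu(G_L\pi)\le\mathrm{Gap}_\mu(\pi)+\frac{2L}{H}\,\mathsf h^2(Q_\mu,Q_\nu)+\frac{C\ell^2}L.$$

*(b) Let $p\in\{1,2\}$ and $0<\delta\le1/2$. Put $\delta_2=\delta$ and $\delta_1=\delta^{2/3}$. There is $L\in[0,\infty]$, depending only on $p,\delta,H$, such that $W_p(\mu,\nu)\le\delta$ implies*
$$\mathrm{Gap}_\nu(G_L\pi)\le\mathrm{Gap}_\mu(\pi)+C\,\delta_p\log(1/\delta).$$

The benchmark on the left knows the test population. The training gap enters with coefficient one, and the extra loss in (b) does not depend on $H$.

### 4.5 Unique Arms versus Samples per Arm

Suppose now that no feature is visible. Call $\mu$ a *$(k,K)$-population* if it is the image of some distribution on $[0,1]^k$ under some $K$-Lipschitz map into $(\mathcal P_D,\mathrm{dist})$. The learner knows neither the distribution nor the map.

We observe $t$ transitions per state-action pair from each of $n$ independent arms. Let $\hat P_i$ be a point of the compact set $\mathcal P_D$ nearest to the empirical kernel of arm $i$. Let $\hat\mu$ be uniform on $\hat P_1,\dots,\hat P_n$.

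**Proposition 4 (Networks of any size).** *Let $\mu$ be a $(k,K)$-population and put*
$$\varepsilon=\max\{n^{-1/\max(2,k)},\ t^{-1/2}\}.$$
*Let $\hat\pi$ be any data-dependent policy with $\mathrm{Gap}_{\hat\mu}(\hat\pi)\le\xi$. Take $L=\ell/\varepsilon$ if $H<\varepsilon^{-2}$, and $L=0$ otherwise. Then for every $H$,*
$$\mathbb E\,\mathrm{Gap}_\mu(G_L\hat\pi)\le\xi+C\varepsilon\log(2/\varepsilon),$$
*where $C$ also depends on $k$ and $K$.*

The network is allowed to memorize its training arms.

Fix the amount of data $nt=M$ and write $k'=\max(2,k)$. The bound is smallest at $n\approx M^{k'/(k'+2)}$, where the statistical error is $\tilde O(M^{-1/(k'+2)})$. Up to this point more unique arms help, in line with Table 1 of Zhao et al. [2024]. By Proposition 6, going much further increases the worst-case error.

### 4.6 Inference under a Hard Budget

In each round, $N/H\in\mathbb N$ independent arms from $\nu$ opt in, so that $N$ arms are present. The total cost in every round must be at most $B=\alpha N\ge1$, where $0<\alpha\le1$.

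Let OPT be the best long-run expected reward $R$ per arm and round. The optimal controller knows $\nu$ and sees all visible features and histories. Put $\Lambda=8/\alpha$ and $\lambda_j=j\Lambda/N$ for $0\le j\le N$.

**Algorithm 2: Inference with frozen policies $\pi_0,\dots,\pi_N$**

1. Set $\sigma=\sqrt{2\log N/\lfloor B\rfloor}$ and $\alpha'=\alpha-2\sigma$.
2. To *test* an index $j$, run $\pi_j$ on the next $\lfloor B\rfloor$ arrivals, with all other arms passive. Record their mean cost per round $\hat c_j$.
3. Test $0$ and $N$. If $\hat c_0\le\alpha'$, select $\pi_0$. Otherwise, if $\hat c_N>\alpha'$, select the passive policy.
4. In the remaining case, bisect to find $\hat c_j>\alpha'\ge\hat c_{j+1}$. Select the mixture of $\pi_j$ and $\pi_{j+1}$ with estimated cost $\alpha'$.
5. Run the selection independently on every later arrival. Whenever the requests exceed $B$, make all present arms passive for the rest of their stay.

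**Proposition 5 (Streaming RMABs).** *Suppose $\mathrm{Gap}_\nu(\pi_j)\le\gamma$ at charge $\lambda_j$ for every $j$. Algorithm 2 always respects the budget and finishes testing in $O(H\log N)$ rounds. Its long-run expected reward is at least*
$$\mathrm{OPT}-(1+\Lambda)\gamma-C_\alpha\sqrt{\log N/N},$$
*where $C_\alpha$ depends only on $\alpha$.*

Proposition 2 covers all $N+1$ charges after adding $\log(N+1)$ to $d$. In that case $\gamma$ also includes the approximation error of $\Pi$. Propositions 3 and 4 cover all charges at once, because $Q_\mu$ does not depend on $\lambda$.

## 5 Lower Bounds

The following bounds concern the per-arm problem at charge $\lambda=1/4$. Here $c_0>0$ is an absolute constant.

**Proposition 6.**

*(a) Let $S=A=2$ and $D=4$. For all $H\ge2$ and integers $1\le d\le n$, there is a class with $|\Pi|\le2^d$ such that every learner satisfies, on some population,*
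$$\max_{\pi\in\Pi}V_\mu(\pi)-\mathbb EV_\mu(\hat\pi)\ge c_0\sqrt{d/(nH)}.$$
*For another such class, every learner that outputs a member of $\Pi$ loses $c_0\sqrt{d/n}$ on some population. Both claims hold even if the training kernels are revealed.*

*(b) For $p\in\{1,2\}$ and all small $\delta$, there are a lifetime and two populations at $W_p$-distance at most $\delta$ such that every policy has gap at least $c_0\delta_p$ on one of them. Here $S\le4$, $A=2$ and $D=16$.*

*(c) For each $k\ge1$ there are $S,A,D,K$ and $c_k>0$ with the following property. For all $n,t$ there is a lifetime at which every learner has, on some $(k,K)$-population, expected gap at least*
$$c_k\max\{n^{-1/\max(2,k)},\ t^{-1/2}/\log(2n)\}.$$

## 6 Conclusion

For finite-state arms of bounded diameter, a randomized guard gives optimal rates, up to logarithms, for generalization to unseen arms, for Wasserstein shift, and for the division of data among arms.

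The results are statistical. They assume that the training problem can be solved, and we have not optimized the dependence on $S,A,D$. The gain over the standard bound therefore appears only for lifetimes that are long relative to these quantities. Continuous states and pretraining without a simulator are not covered.

## A Proof of the Guard Inequality

Fix an arm $(z,P)$ and a policy $\pi$. We use two published facts about MDPs with rewards in $[0,1]$ and diameter at most $D$. Let $g\in[0,1]$ be the optimal long-run average reward.

**Fact 1** [Lattimore and Szepesvári, 2020, Chapter 38]. There is a function $b$ from states to $[0,D]$ such that
$$\Delta(s,a)=g+b(s)-r(s,a)-Pb(s,a)$$
is nonnegative and vanishes for some action in each state. Here $Pb(s,a)=\sum_{s'}P(s'\mid s,a)b(s')$.

**Fact 2** [Jaksch et al., 2010, Theorem 2]. From any state and for any $T>1$, UCRL2 with confidence parameter $\rho$ satisfies
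$$\sum_{j\le T}(g-r_j)\le34DS\sqrt{AT\log(T/\rho)}$$
with probability at least $1-\rho$.

Note that $\Delta\le2D$. For a trajectory, call $\Gamma_T=\sum_{j\le T}\Delta(s_j,a_j)$ its *pseudo-regret*. By the definition of $\Delta$,
$$\sum_{j\le T}(g-r_j)=\Gamma_T+\sum_{j\le T}\big[Pb(s_j,a_j)-b(s_{j+1})\big]+b(s_{T+1})-b(s_1).\tag{1}$$

Fix $1\le T\le H$. For any policy and starting state, the maximal Azuma inequality gives, with probability at least $1-1/H$,
$$\max_{i\le T}\Big|\sum_{j\le i}(g-r_j)-\Gamma_i\Big|\le D+D\sqrt{2T\ell}\le\sqrt{\kappa T}.\tag{2}$$
For UCRL2, Fact 2 and (1) give
$$\Pr\Big[\sum_{j\le T}(g-r_j)>\sqrt{\kappa T}\Big]\le\frac1H,\qquad \mathbb E\Gamma_T\le\sqrt{\kappa T}+1+D\le2\sqrt{\kappa T}.\tag{3}$$
Both bounds are trivial for $T=1$.

Let $\Gamma$ and $\Gamma^G$ be the pseudo-regrets of full $H$-round runs of $\pi$ and $G_L\pi$.

**Lemma 1.** *There is a function $e\ge0$ with $\int_0^\infty e(x)\,dx\le CH\ell^2$ such that, for every cap $x$,*
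$$\mathbb E[\Gamma^G\mid x]\le\mathbb E\min(\Gamma,x)+2\sqrt{\kappa H}\,\Pr[\Gamma>x/4]+e(x).$$

*Proof.* In step 2 of Algorithm 1 we have $\Gamma\le2DH\le x$, so we take $e(x)=0$. In step 3 we take $e(x)=2\sqrt{\kappa H}$, by (3).

It remains to treat $32\sqrt{\kappa H}<x<2DH$. In this range $2\le h\le H$ and $h\le512\kappa H^2/x^2$.

*Estimate phase.* By (3), its expected pseudo-regret is at most $2\sqrt{\kappa h}\le46\kappa H/x$. By (2), (3) and $\Gamma_h\ge0$, with probability at least $1-2/H$,
$$H|\hat g-g|\le H\sqrt{\kappa/h}\le x/16.\tag{4}$$

*Return phase.* The reward $\mathbf 1\{s=s_{\rm in}\}$ has optimal average at least $1/(D+1)\ge1/(2D)$. Avoiding $s_{\rm in}$ for $T>4D^2\kappa$ rounds therefore incurs regret above $\sqrt{\kappa T}$ for that reward. The phase never exceeds $H$ rounds, so (3) bounds its expected length by $4D^2\kappa+1$. Its expected pseudo-regret is at most $10D^3\kappa$.

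*Trust phase.* Generate an independent full run of $\pi$ from $s_{\rm in}$, with pseudo-regrets $\Gamma_1\le\dots\le\Gamma_H=\Gamma$. Let the phase follow an initial segment of this run.

Let $\mathcal E$ be the event that (4) holds and that the full run satisfies (2) with $T=H$. Then $\Pr[\mathcal E]\ge1-3/H$. On $\mathcal E$, the monitored sum after $i$ steps differs from $\Gamma_i$ by at most $x/16+\sqrt{\kappa H}<x/8$.

The monitored sum never exceeds $x/2+1$ during the phase. Hence on $\mathcal E$ the pseudo-regret of the phase is at most
$$\min(\Gamma,\ 5x/8+1)\le\min(\Gamma,x).$$
Moreover, on $\mathcal E$ the guard falls back only if $\Gamma>x/4$.

*Fall-back phase.* This phase uses fresh randomness. By (3), its conditional expected pseudo-regret is at most $2\sqrt{\kappa H}$.

Outside $\mathcal E$, the last two phases contribute at most $2DH\cdot3/H=6D$ in expectation. Since $2DH/x>1$, we may take $e(x)=70D^4\kappa H/x$ in this range. Altogether,
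$$\int_0^\infty e(x)\,dx\le64\kappa H+70D^4\kappa H\log(2DH)\le CH\ell^2.\qquad\square$$

Now run $\pi$ on a table. Let $\tilde Z\ge0$ be $Y$ minus its realized total reward, and put $U=\tilde Z-\Gamma$.

**Lemma 2.** $\mathbb EU^2\le CH$.

*Proof.* Define
$$M=\sum_{s,a}\max_{j\le H}\Big|\sum_{i\le j}\big(Pb(s,a)-b(\omega_{s,a,i})\big)\Big|.$$
Doob's inequality gives $\mathbb EM^2\le4S^2A^2D^2H$.

By (1), for every action sequence on the table, $Hg$ minus the total reward is within $M+D$ of the pseudo-regret. The smallest pseudo-regret is zero by Fact 1. Thus $|Hg-Y|\le M+D$, and so $|U|\le2(M+D)$. $\square$

*Proof of Proposition 1.* Put $\bar x=L/8$ and $\bar\Gamma=\min(\Gamma,\bar x)$. For fixed $\Gamma$ and $x$ uniform on $[0,\bar x]$,
$$\mathbb E_x\min(\Gamma,x)=\bar\Gamma-\frac{\bar\Gamma^2}{2\bar x},$$
$$2\sqrt{\kappa H}\,{\Pr}_x[x<4\Gamma]\le\frac{8\sqrt{\kappa H}\,\bar\Gamma}{\bar x}\le\frac{\bar\Gamma^2}{4\bar x}+\frac{64\kappa H}{\bar x}.$$
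Averaging Lemma 1 over $x$ therefore gives
$$\mathbb E\Gamma^G\le\mathbb E\big[\bar\Gamma-2\bar\Gamma^2/L\big]+CH\ell^2/L.$$

The guard runs $\pi$ unchanged except with probability at most $16DH/L$. The expectations of $b(s_{H+1})$ under the two policies thus differ by at most $16D^2H/L$. Taking expectations in (1),
$$\mathbb EZ^{G_L\pi}\le\mathbb E\tilde Z+\mathbb E\Gamma^G-\mathbb E\Gamma+\frac{16D^2H}L\le\mathbb E\Big[U+\bar\Gamma-\frac{2\bar\Gamma^2}L\Big]+\frac{CH\ell^2}L.$$

Let $v=U+\bar\Gamma$. Then $v\le\tilde Z$ and $v^2\le2U^2+2\bar\Gamma^2$, so the last bracket is at most $v-v^2/L+2U^2/L$.

We claim that $v-v^2/L\le\psi_L(\tilde Z)$. For $v\le0$ the left side is nonpositive. For $v>0$ it is at most $\psi_L(v)$, and $\psi_L$ is increasing.

Finally, $\psi_L$ is concave, so averaging over the policy's coins gives $\mathbb E\psi_L(\tilde Z)\le\mathbb E\psi_L(Z^\pi)$. Lemma 2 bounds the remaining term $2\mathbb EU^2/L$. $\square$

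## B Proof of Multi-arm Generalization

*Proof of Proposition 2.* Write $\Psi(\pi)=\mathbb E_\mu\psi_L(Z^\pi)$. Since $(1+u/L)^{-1}=1-\psi_L(u)/L$, independence gives, for every $\pi$,
$$\mathbb E\,e^{-nF(\pi)/L}=(1-\Psi(\pi)/L)^n\le e^{-n\Psi(\pi)/L},\tag{5}$$
$$\mathbb E\,e^{nF(\pi)/L}=(1+\mathbb E_\mu Z^\pi/L)^n\le e^{n\mathbb E_\mu Z^\pi/L}.\tag{6}$$

Let $\pi^*$ be best in $\Pi$. Apply Markov's inequality to (5) for all $\pi\in\Pi$ and to (6) for $\pi^*$. Except with probability $(|\Pi|+1)e^{-d}=\rho$,
$$\Psi(\hat\pi)\le F(\hat\pi)+\frac{Ld}n\le F(\pi^*)+\frac{Ld}n\le\mathbb E_\mu Z^{\pi^*}+\frac{2Ld}n.$$
Proposition 1, averaged over a fresh arm, now yields
$$H\big(V_\mu(\pi^*)-V_\mu(G_L\hat\pi)\big)\le\frac{2Ld}n+\frac{CH\ell^2}L.$$
Substituting $L$ proves the first claim.

For the second, (5) and Jensen's inequality give $\mathbb E\max_\pi(\Psi(\pi)-F(\pi))\le Ld/n$. The reward maximizer satisfies
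$$F(\hat\pi)\le\frac1n\sum_iZ^{\hat\pi}(z_i,\omega_i)\le\frac1n\sum_iZ^{\pi^*}(z_i,\omega_i).$$
Hence $\mathbb E\Psi(\hat\pi)\le\mathbb E_\mu Z^{\pi^*}+Ld/n$, and we conclude as before. $\square$

## C Proofs for Distributional Shift and Unique Arms

We use standard properties of $\mathsf h^2$. It is jointly convex, subadditive over products, and does not increase under a common random map. Also $\mathsf h$ is a metric, and $\mathrm{TV}^2\le\mathsf h^2\le\min(2,\chi^2)$. In particular, for any coupling of $\mu,\nu$ that fixes $z$,
$$\mathsf h^2(Q_\mu,Q_\nu)\le\mathbb E\min\{2,H\,\mathrm{dist}^2\},\qquad\mathrm{TV}(Q_\mu,Q_\nu)\le\sqrt H\,\mathbb E\,\mathrm{dist}.\tag{7}$$

By (1), no policy earns more than $Hg+D$ in expectation. With (3), this shows that for every population and $0<\varepsilon\le1$,
$$H\ge\varepsilon^{-2}\ \Longrightarrow\ \mathrm{Gap}(G_0\pi)\le C\sqrt{\ell/H}\le C\varepsilon\log(2/\varepsilon).\tag{8}$$

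*Proof of Proposition 3.* (a) For $q,q',u\ge0$, the AM–GM inequality gives
$$q'\frac u{1+u}-qu=q+q'-q(1+u)-\frac{q'}{1+u}\le(\sqrt q-\sqrt{q'})^2.$$
Integrate this with $u=Z^\pi/L$ and with $q,q'$ the densities of $Q_\mu,Q_\nu$. By Proposition 1,
$$\mathbb E_\nu Z^{G_L\pi}\le\mathbb E_\mu Z^\pi+E,\qquad E=L\,\mathsf h^2(Q_\mu,Q_\nu)+CH\ell^2/L.$$
Exchanging $\mu$ and $\nu$ and taking the infimum over policies gives
$$\inf_{\pi'}\mathbb E_\mu Z^{\pi'}\le\inf_{\pi'}\mathbb E_\nu Z^{\pi'}+E.$$
Add the two inequalities and divide by $H$.

(b) If $H\ge\delta^{-2}$, use $L=0$ and (8). Otherwise $\ell\le3\log(1/\delta)$, and there are three cases.

- If $p=2$, then (7) gives $\mathsf h^2\le H\delta_2^2$. Apply (a) with $L=\ell/\delta_2$.
- If $p=1$ and $H\ge\delta^{-2/3}$, then (7) gives $\mathsf h^2\le\sqrt{2H}\,\delta\le\sqrt2H\delta_1^2$. Apply (a) with $L=\ell/\delta_1$.
- If $p=1$ and $H<\delta^{-2/3}$, then (7) gives $\mathrm{TV}\le\delta_1$. The value of every policy changes by at most $\delta_1$, so $L=\infty$ suffices. $\square$

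**Lemma 3.** *Let $\mu_n$ be the empirical distribution of $n$ independent kernels from a $(k,K)$-population $\mu$. Then $\mathbb E\,\mathsf h^2(Q_{\mu_n},Q_\mu)\le CH^{k/2}/n$, with $C$ also depending on $k,K$.*

*Proof.* Give each list of the table an independent Poisson length with mean $\bar H=8SAH$. By Chebyshev's inequality, all lists have length at least $H$ with probability at least $1/2$, independently of $P$. Truncate the lists in that case, and output a dummy symbol otherwise. This map shows that $\mathsf h^2$ for ordinary tables is at most twice $\mathsf h^2$ for Poisson tables.

A Poisson table is a uniformly random ordering of its transition counts. These $S^2A$ counts are independent Poisson variables with means $\bar HP(s'\mid s,a)$. It thus suffices to treat the count vector $y$.

Let $q_P$ be its mass function, and let $q,\hat q$ be the mixtures under $\mu,\mu_n$. Let $\Theta$ be the image of the Lipschitz map. Then
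$$\mathbb E\,\mathsf h^2(\hat q,q)\le\sum_{y:\,q(y)>0}\frac{\operatorname{Var}\hat q(y)}{q(y)}\le\frac1n\sum_y\sup_{P\in\Theta}q_P(y).\tag{9}$$

The Poisson mass function $f_u$ with mean $u$ satisfies
$$\sum_j|\partial_uf_u(j)|=\sum_jf_u(j)\,|j/u-1|\le u^{-1/2}.$$
Integrating in $u$ gives
$$\sum_j\sup_{u_0\le u\le u_1}f_u(j)\le1+2(\sqrt{u_1}-\sqrt{u_0}).$$

Cover $\Theta$ by at most $CH^{k/2}$ sets of diameter at most $1/(S^2A\sqrt{\bar H})$. Within each set, the square root of each mean varies by at most $1/(S^2A)$. Each set therefore contributes at most $(1+2/(S^2A))^{S^2A}\le e^2$ to the last sum in (9). $\square$

*Proof of Proposition 4.* For $H\ge\varepsilon^{-2}$, use (8). Assume now that $H<\varepsilon^{-2}$.

Since $\mathsf h^2\le\chi^2$, an empirical kernel has expected squared distance at most $S^2A/t$ from the true one. Projecting onto $\mathcal P_D$ at most doubles the distance. By (7), Lemma 3 and the triangle inequality,
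$$\mathbb E\,\mathsf h^2(Q_{\hat\mu},Q_\mu)\le C\big(H/t+H^{k/2}/n\big)\le CH\varepsilon^2.$$
For $k\le2$ the last step is immediate. For $k>2$ it follows from $H^{k/2-1}\le\varepsilon^{2-k}$ and $1/n\le\varepsilon^k$.

Apply Proposition 3(a) with training population $\hat\mu$ and test population $\mu$, and take expectations. $\square$

## D Proof for Inference under a Hard Budget

*Proof of Proposition 5.* Each test lasts at most $2H$ rounds and activates at most $\lfloor B\rfloor$ arms. There are $O(\log N)$ tests, and step 5 is feasible by construction.

Put $\gamma'=(1+\Lambda)\gamma$. We may assume $\gamma'\le1$ and $\sigma\le\alpha/8$, since otherwise the reward bound is trivial for large $C_\alpha$.

*Upper bound on OPT.* Let $\bar R(\pi)$ and $\bar c(\pi)$ be the mean reward and cost per round under $\nu$. Let $\mathcal L(\lambda)=\sup_\pi(\bar R(\pi)-\lambda\bar c(\pi))$. This function is nonnegative and 1-Lipschitz.

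Any joint controller acts on a given arm as a randomized single-arm policy, because the features and tables of the other arms are independent of that arm. Summing over arms and using the budget gives
$$\mathrm{OPT}\le\mathcal L(\lambda)+\lambda\alpha\qquad\text{for all }\lambda\ge0.\tag{10}$$

*The selected policy.* By Hoeffding's inequality, all tests are accurate within $\sigma$ except with probability $2(N+1)N^{-4}$. Assume that they are. Since $\bar R(\pi_N)-\Lambda\bar c(\pi_N)\ge-1$, we have $\bar c(\pi_N)\le\alpha/4$, and hence $\hat c_N\le\alpha'$.

If $\pi_0$ is selected, its cost is at most $\alpha-\sigma$. Its reward is at least $\mathrm{OPT}-\gamma'$, by (10) with $\lambda=0$.

Otherwise the selected mixture has cost in $[\alpha-3\sigma,\alpha-\sigma]$. Both of its components are within $\gamma'+\Lambda/N$ of $\mathcal L(\lambda_j)$ at charge $\lambda_j$. By (10), its reward is at least
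$$\mathrm{OPT}-\gamma'-\Lambda(3\sigma+1/N).$$

*Enforcing the budget.* Couple step 5 with a system in which no arm is ever stopped. The actual requests are a subset of the requests in that system. There, each age is held by at most $N/H$ arms running the selection. The total request in a round is thus a sum of at most $N$ independent variables in $[0,1]$, with mean at most $B-\sigma N$.

This sum exceeds $B$ with probability at most $e^{-2N\sigma^2}\le N^{-4}$. A given arm is therefore stopped with probability at most $HN^{-4}\le N^{-3}$. Adding the losses proves the claim. $\square$

## E Proof of the Lower Bounds

**The arms.** A state consists of a reward bit and $k\ge0$ *tag bits*. The next state does not depend on the current one, and its bits are independent. The tag bits have means $u\in[1/4,3/4]^k$, and we call $u$ the tag. The reward bit has mean $1/4$ after the passive action. It has mean $\theta$ after the active action, which costs 1. Passive play alone shows that the diameter is at most $4^{k+1}$.

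Acting in the last round is never useful, so we consider policies that are passive then. Put $m=H-1$, and let $T$ be the number of active rounds. At $\lambda=1/4$, each activation has net gain $\theta-1/2$. Define
$$\mathcal R_\mu(\pi)=\mathbb E\big[(\theta-\tfrac12)^+m-(\theta-\tfrac12)T\big],\qquad\mathcal R^*_\mu=\inf_\pi\mathcal R_\mu(\pi).$$
Then $\mathrm{Gap}_\mu(\pi)=\frac4{5H}(\mathcal R_\mu(\pi)-\mathcal R_\mu^*)$.

We use three observations.

**(O1)** Fix a tag and let $\theta\in\{0,1\}$. The probability $q$ that $\pi$ ever acts does not depend on $\theta$. Its regret is at least $q/2$ when $\theta=0$, and at least $(1-q)m/2$ when $\theta=1$. One activation reveals $\theta$.

**(O2)** Fix a tag and let $\theta=\frac12\pm\beta$ with $\beta\le1/4$. Each activation contributes at most $16\beta^2$ to the Kullback–Leibler divergence between the two trajectory laws. If $\mathbb E_-T\le1/(100\beta^2)$, Pinsker's inequality bounds their total variation by $0.3$. In that case $\mathbb E_+T\le\mathbb E_-T+0.3m$.

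**(O3)** Let $k\ge1$ and $m\ge40$. Suppose tags lie on a known grid of spacing $\zeta=20\sqrt{k/m}$. By Hoeffding's inequality, $\lceil m/40\rceil\le m/20$ passive rounds identify the tag, except with probability $2ke^{-5k}<1/50$.

We also use the two-point inequality. Suppose two nonnegative losses sum to at least $v$ for every policy. Then the expected losses of any learner sum to at least $(1-\mathrm{TV})v$, where TV is the distance between the two laws of the training data.

**Lemma 4.** *For $H\ge2$ and $0<\eta\le1$, there are populations $\nu_0,\nu_1$ without tags such that $\mathsf h(\nu_0,\nu_1)\le\eta$ and every policy satisfies*
$$\mathrm{Gap}_{\nu_0}(\pi)+\mathrm{Gap}_{\nu_1}(\pi)\ge\frac{\eta}{500\sqrt H}.$$

*Proof. Case $\eta^2H\le256$.* Put $\gamma=\eta\sqrt H/32\le1/2$. Let $\theta=1$ with probability $w=(1\pm\gamma)/H$, and $\theta=0$ otherwise. These two populations have $\mathsf h^2\le8\gamma^2/H\le\eta^2$. By (O1),
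$$\mathcal R(\pi)\ge\tfrac12\big[q(1-w)+(1-q)wm\big],\qquad\mathcal R^*\le\tfrac12\min(1-w,\ wm).$$
Since $wm-(1-w)=\pm\gamma$, the two excess regrets are at least $(1-q)\gamma/2$ and $q\gamma/2$. They sum to at least $\eta\sqrt H/64$.

*Case $\eta^2H>256$.* Put $w=\eta^2/2$ and $\beta=2/\sqrt{wm}<1/4$, so that $w\beta m=4/\beta$. Under $\nu_0$, let $\theta=\frac12-\beta$. Obtain $\nu_1$ by moving mass $w$ to $\frac12+\beta$. Then $\mathsf h^2\le2w=\eta^2$ and $\mathcal R^*_{\nu_0}=0$.

Consider acting until failures exceed successes by $\lceil1/\beta\rceil$, and staying passive afterwards. On a minus arm the expected number of activations is at most $\lceil1/\beta\rceil/(2\beta)$, so the regret is at most $1/\beta$. On a plus arm the rule stops with probability at most
$$\Big(\frac{1-2\beta}{1+2\beta}\Big)^{1/\beta}\le e^{-4}<\frac1{50}.$$
Thus $\mathcal R^*_{\nu_1}\le1.08/\beta$.

Now take any policy. If $\mathbb E_-T>1/(100\beta^2)$, its excess regret under $\nu_0$ is at least $1/(100\beta)$. Otherwise $\mathbb E_-T\le m/400$, and (O2) gives $\mathbb E_+T\le m/2$. Then $\mathcal R_{\nu_1}(\pi)\ge2/\beta$.

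In both cases one excess regret is at least $1/(100\beta)\ge\eta\sqrt H/400$. Multiplying by $4/(5H)$ proves the lemma. $\square$

*Proof of Proposition 6(a).* Let $z$ be uniform on $\{1,\dots,d\}$, and apply Lemma 4 with $\eta^2=d/(4n)$. For $v\in\{0,1\}^d$, let $\mu_v$ draw $P$ from $\nu_{v_z}$. Let $\Pi$ contain one Bayes-optimal policy for each $\mu_v$.

Changing one bit of $v$ changes the law of the $n$ training arms by $\mathsf h^2\le n\eta^2/d=1/4$, so $\mathrm{TV}\le1/2$. Apply the two-point inequality to each bit and average over $v$. The average gap is at least $\eta/(2000\sqrt H)$.

For the second claim, let $\theta\in\{0,1\}$ have mean $\frac12\pm\frac\eta4$. These two laws again have $\mathsf h\le\eta$. Let $\Pi$ consist of the policies that, depending on $z$, act in all of the first $m$ rounds or in none. The wrong choice loses $\frac4{5H}\cdot\frac{\eta m}4\ge\eta/10$ in value, and the same averaging applies. $\square$

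*Proof of Proposition 6(b).* For $p=2$, take $H=2$, no tags, and the point masses at $\theta=\frac12\pm\frac\delta4$. Their distance is at most $\delta$. The two gaps of any policy sum to at least $\delta/10$.

For $p=1$, take $k=1$, $m\ge6400$ and $w=4/m$. In both populations, $\theta=1$ with probability $w$ and $\theta=0$ otherwise. Under $\nu$, every tag is $1/2$. Under $\mu$, the arms with $\theta=1$ have tag $1/2+\zeta$ instead. This moves their kernels by at most $6\zeta$, so $W_1(\mu,\nu)\le480m^{-3/2}$.

We have $\mathcal R^*_\nu\le1/2$ by (O1). Under $\mu$, we can read the tag by (O3) and try an activation only if the tag appears shifted. This gives
$$\mathcal R^*_\mu\le\tfrac12\Big(\frac{wm}{20}+\frac{wm}{50}+\frac1{50}\Big)=0.15.$$

Let $q$ be the probability that a policy ever acts on an arm with tag $1/2$. If $q\le1/2$, then $\mathcal R_\nu\ge1$. If $q>1/2$, then $\mathcal R_\mu\ge(1-w)/4\ge0.2$. One of the two gaps is therefore at least $1/(25H)$. Take $m=\lceil(480/\delta)^{2/3}\rceil$. $\square$

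*Proof of Proposition 6(c).* We use populations whose tags lie on the grid of (O3), with
$$\theta=\tfrac12+\beta f(u),\qquad f(u)\in\{\pm1\},\qquad\beta=\frac1{10\sqrt m}.$$
Since $2\beta\le\zeta$, the function $\theta$ extends to a 1-Lipschitz function of the tag with values in $[1/4,3/4]$. These are therefore $(k,K)$-populations, with $K$ depending only on $k$.

By (O3), each has $\mathcal R^*\le0.1\beta m$. By (O2), at any fixed tag, the regrets of any policy under the two signs sum to at least $0.7\beta m$.

*Dependence on $n$.* Take $m=\lceil1600k(2n)^{2/k}\rceil$, so that the grid has at least $2n$ points. Let the tag be uniform on the grid, and choose $f$ uniformly at random.

With probability at least $1/2$, the test tag is absent from the training set. Its sign is then independent of the data. The average excess regret is thus at least $(0.175-0.1)\beta m$, which gives a gap of at least $c_kn^{-1/k}$.

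For $k=1$, we obtain $n^{-1/2}$ from the first case of Lemma 4, with $H=2$, $\eta^2=1/(4n)$ and a constant tag. Those kernels lie on the Lipschitz curve $\theta=\sin^2(\pi v/2)$, $v\in[0,1]$.

*Dependence on $t$.* Put $J=\lceil\log_4(20n)\rceil$, $t'=SAt$ and $m=6400kJ^2t'$. Then $J\zeta=1/(4\sqrt{t'})$.

Draw $j\sim\mathrm{Bin}(J,1/2)$. Let the first tag coordinate be $\frac12+(j-J/2)\zeta$, and let the others be $\frac12$. Consider the two populations with $f=\pm(-1)^j$.

Reveal the sign of each training arm to the learner. It is a fair sign in both populations. Given the sign, $j$ is conditioned to be even in one population and odd in the other. These two conditional laws have equal moments of order below $J$, because $\sum_j(-1)^j\binom Jj\,j^i=0$ for $i<J$.

The only other informative data from that arm are $t'$ draws of the first tag bit. Code them as $\chi_i\in\{\pm1\}$. Given $j$, their density relative to fair bits is
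$$\prod_{i\le t'}\big(1+(2j-J)\zeta\chi_i\big).$$
Expand the product and use Parseval's identity. The squared $L^2$ distance between the two mixture densities is at most
$$\sum_{i\ge J}\binom{t'}i\,4(J\zeta)^{2i}\le4\sum_{i\ge J}16^{-i}\le5\cdot16^{-J}.$$

The two laws of the whole training set therefore have $\mathrm{TV}\le2n\,4^{-J}\le0.1$. By the two-point inequality, the expected excess regrets of any learner sum to at least $(0.9\cdot0.7-0.2)\beta m$. One expected gap is thus at least $c_kt^{-1/2}/\log(2n)$.

Choosing the construction that gives the larger bound completes the proof. $\square$
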